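# Influential News and the Limits of Campaign Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candidates who court a biased media outlet distort their policies. In the model of Vaccari (2021), with uniformly distributed quality and the sender-preferred reporting equilibrium, the voter's welfare loss is of order $k^{-1/2}$ when the cost of misreporting $k$ is large. I ask how far this loss can be reduced by redesigning the order in which candidates commit to policies and what they learn about each other. Each candidate makes one irrevocable commitment. When candidates know the order of moves, the least possible loss is of order $k^{-3/4}$, and I find its exact leading constant. When the order can be hidden, the least possible loss is of order $k^{-3/2}$. Both rates are attained by designs with a unique equilibrium outcome. No design eliminates the loss at a finite $k$, and below Vaccari's threshold for lenient regulation every design leads both candidates to adopt the outlet's favorite policy.

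## 1 Introduction

A news outlet that can shade the truth can also swing an election, and candidates have reason to please it. Vaccari (2021) builds a model of this effect and uses it to evaluate laws against misreporting. He finds that mild penalties achieve nothing, and that the voter's welfare approaches its complete-information level as penalties grow without bound. The approach is slow. His equilibrium implies that, once penalties are high, halving the voter's loss takes about four times the cost of misreporting. Since severe penalties raise concerns about press freedom, it matters whether they are really needed.

In this paper, I hold the cost of misreporting fixed and redesign the campaign instead. In Vaccari's model the incumbent commits to a policy, and the challenger observes it before committing to his own. I allow any *protocol*: a regulator chooses who commits first, sends private messages, and decides what the second mover learns about the first mover's choice. The regulator cannot restrict policies or make transfers, and knows nothing about the candidates' quality. Each candidate makes one irrevocable commitment, and both commitments become public before the outlet reports. From then on, the game and the selection of the sender-preferred equilibrium are Vaccari's.

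The table summarizes the results for large misreporting costs $k$. The parameter $\eta$ is proportional to $k^{-1/2}$. The loss is normalized to equal one when both candidates adopt the outlet's favorite policy.

| Policy-making stage | Voter's loss | Order in $k$ |
|---|---|---|
| Sequential (Vaccari's equilibrium) | $\sim 4\eta$ | $k^{-1/2}$ |
| Simultaneous (Proposition 1) | $\sim 2\eta$ | $k^{-1/2}$ |
| Best protocol with a known order (Proposition 4) | $\sim 4\ln(3/2)\,\eta^{3/2}$ | $k^{-3/4}$ |
| Best protocol (Propositions 2 and 3) | between $\frac58\eta^3$ and $28\eta^3$ | $k^{-3/2}$ |

The lower bounds in the last two rows cover every equilibrium of every protocol in the class. The upper bounds come from protocols with a unique equilibrium outcome. To bring the loss down to a small level $\lambda$, the two standard timings need $k$ of order $\lambda^{-2}$. The best protocol with a known order needs $\lambda^{-4/3}$, and the best protocol overall needs $\lambda^{-2/3}$.

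A simple rule already attains the rate $k^{-3/4}$: show the incumbent's policy to the challenger only when it is far enough from the voter's ideal. On the other hand, design cannot rescue lenient regulation. Below the cost threshold identified by Vaccari, both candidates adopt the outlet's favorite policy under every protocol.

To see why design helps, consider the incumbent in the sequential game. She expects to be outbid for the outlet's support, and she biases her policy only to make outbidding more expensive. This raises her chance of winning by an amount of order $\eta^{3/2}$, but it costs the voter an amount of order $\eta$. Partial secrecy gives her the same electoral gain far more cheaply. Hiding the order does better still, because a candidate who courts the outlet gains if she is second and loses almost as much if she is first. The two effects do not cancel exactly, and what is left of them yields the general lower bound.

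Section 2 reviews earlier work and Section 3 presents the model. Section 4 derives the candidates' payoffs and solves the two standard timings. Section 5 contains the main results, Section 6 discusses their scope, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Literature

The closest paper is Vaccari (2021). I use his model, his solution of the communication subgame, and his sequential equilibrium. For simultaneous proposals, he exhibits an equilibrium at low costs and rules out pure equilibria at high costs. I solve that game for all costs and then optimize over protocols. Chakraborty and Ghosh (2016) characterize mixed equilibria in a related simultaneous game with cheap talk endorsements. Vaccari (2023) and Sanesi and Vaccari (2026) study a different remedy, competition between sources, with the receiver's alternatives held fixed. Kartik, Squintani, and Tinn (2026) also use the constant-sum nature of elections to bound voter welfare, in a setting where candidates have private information about policy.

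The design problem is an instance of sequential information design (Doval and Ely, 2020; see also Salcedo, 2017). From that work I borrow the device of a mediator who approaches players in a private order, recommends actions, and reports disobedience to later movers. The idea that uncertainty about one's position can sustain cooperation is due to Nishihara (1997) and is developed by Gallice and Monzón (2019). My contribution is to determine how much these devices can deliver to the voter, through lower bounds and constructions that match them.

The simultaneous game is strategically equivalent to a contest with the piecewise linear success function of Che and Gale (2000), with quadratic rather than linear costs. Equilibria with finitely many mass points appear there and in Ewerhart and Sun (2018). Disclosure in contests is studied by Hinnosaar (2024) and, with cutoff rules among others, by Goel, Yan, and Zeidel (2025). Unlike those contestants, a candidate gains directly from the cost that her rival incurs. This is what drives the first mover's behavior here.

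## 3 The Model

The players are a voter, a media outlet, an incumbent $i$, and a challenger $c$. The bliss policies of the outlet and the voter are $\varphi_m<\varphi_v$. The candidates commit to policies $q_i,q_c\in[\varphi_m,\varphi_v]$, the interval to which Vaccari also confines his analysis. Once both policies are public, the outlet privately observes the incumbent's relative quality $\theta$, which is uniform on $[-\phi,\phi]$. It sends a report $r\in\mathbb R$, and the voter elects a candidate $b\in\{i,c\}$.

**Payoffs.** Each candidate maximizes the probability of winning. The voter obtains $-\gamma(\varphi_v-q_b)^2+\mathbf 1\{b=i\}\theta$, where $\gamma>0$. For $j\in\{v,m\}$, let
$$\tau_j=\gamma\left[(\varphi_j-q_i)^2-(\varphi_j-q_c)^2\right].$$
The voter prefers the incumbent when $\theta>\tau_v$. The outlet endorses the incumbent when $\theta>\tau_m$, and the challenger otherwise. It earns $\xi>0$ if its endorsed candidate wins, and it pays the misreporting cost $k(r-\theta)^2$, where $k>0$. As in Vaccari (2021), $\phi\ge3\gamma(\varphi_v-\varphi_m)^2$.

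**Normalization.** The *bias* of a policy $q$ is $(\varphi_v-q)/(\varphi_v-\varphi_m)\in[0,1]$. Define
$$B=\gamma(\varphi_v-\varphi_m)^2,\qquad \Phi=\phi/B\ge3,\qquad \bar k=\xi/B^2,\qquad \eta=\tfrac14\sqrt{\bar k/k}.$$
Under complete information, both candidates choose bias zero and the voter's welfare is $\phi/4$. The voter's *loss* $L$ is the shortfall of her expected utility from $\phi/4$, divided by $B$.

**Protocols.** The policy-making stage follows a publicly known protocol.

**Definition 1 (Protocol).** A protocol draws a random variable $\omega$, independent of $\theta$, which determines who moves first. The first mover receives a message $m_1(\omega)$ and commits to a bias $x\in[0,1]$. The second mover receives a message $m_2(\omega,x)$ and commits to a bias $y\in[0,1]$. Before committing, each candidate observes only her own message. The protocol has a *known order* if each candidate can always infer her position from her identity and her message.

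All maps are measurable. Vaccari's game is the protocol in which the incumbent moves first, $m_1$ is constant, and $m_2=x$. Simultaneous policy-making is a protocol with constant messages.

**Strategies and Equilibrium.** After every pair of policies, the outlet and the voter play Vaccari's sender-preferred equilibrium, which I recall in Section 4.1. Given this continuation, a protocol defines a constant-sum game between the candidates. A strategy maps messages into lotteries over biases. An *equilibrium* is a Nash equilibrium of this game, and its *outcome* is the law of $(x,y)$. I impose no tie-breaking rule on candidates. The equilibria that I construct are also sequentially rational.

## 4 Equilibrium

### 4.1 The Communication Subgame

I use the following result (Vaccari, 2021, Lemma 1). Let $s=\min\{\frac12\sqrt{\xi/k},\,|\tau_m-\tau_v|\}$. In the sender-preferred equilibrium, the outlet pools the states in $(\tau_v-s,\tau_v+s)$ and reports all other states truthfully. After the pooling report, the voter elects the challenger if $\tau_m>\tau_v$ and the incumbent if $\tau_m<\tau_v$.

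Write $\langle t\rangle=\max\{-\eta,\min\{\eta,t\}\}$ and $t^+=\max\{t,0\}$.

**Lemma 1.** *A candidate with bias $y$ beats a rival with bias $x$ with probability $\frac12+\frac{M(y,x)}{2\Phi}$, where*
$$M(y,x)=x^2-y^2+2\langle y-x\rangle=-M(x,y).$$
*The voter's loss from these policies is*
$$\ell(x,y)=\frac{x^2+y^2}{2}+\frac{4\langle y-x\rangle^2-(x^2-y^2)^2}{4\Phi},$$
*and it satisfies*
$$\frac{x^2+y^2}{2}\left(1-\frac{\max\{x^2,y^2\}}{6}\right)\le\ell(x,y)\le\frac{x^2+y^2}{2}+\frac{\langle y-x\rangle^2}{3}.\tag{1}$$

I call $M$ the candidate's *margin*. A bias $y$ costs her $y^2$ in popular appeal. Exceeding the rival's bias by $\eta$ secures the outlet's full support, which is worth $2\eta$. The loss of an outcome is $L=\mathbb E\,\ell(x,y)$.

### 4.2 The Policy-making Stage

Let $V(x)=\max_yM(y,x)$ be the margin that a candidate concedes when her rival observes her bias $x$.

**Lemma 2.** *For every $x\in[0,1]$,*
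$$V(x)=\max\left\{x^2-2\eta,\;\;2\eta-2\eta x-\eta^2+\big((x+\eta-1)^+\big)^2\right\}.$$
*If $\eta\le1/4$, then $V$ is minimized at $x^*=2\sqrt\eta-\eta$, where it equals $V^*=2\eta-4\eta^{3/2}+\eta^2$.*

This restates Vaccari's analysis of the sequential game. For $k\ge\bar k$, his equilibrium has biases $x^*$ and $x^*+\eta$. By (1), its loss satisfies $L\sim4\eta$ as $k\to\infty$.

The simultaneous game also has a closed-form solution. Candidates mix over equally spaced biases, and the probability of each bias equals the bias itself.

**Proposition 1.** *Let $n$ be the positive integer such that $n(n-1)<1/\eta\le n(n+1)$, and let*
$$a_j=\frac1n+(2j-n-1)\eta,\qquad j=1,\dots,n.$$
*For every $k>0$, the simultaneous game has a unique equilibrium, in which each candidate chooses bias $a_j$ with probability $a_j$. The expected squared bias is $n^{-2}+(n^2-1)\eta^2$, and $L\sim2\eta$ as $k\to\infty$.*

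Full secrecy thus halves the loss of Vaccari's equilibrium in the limit, but leaves its order unchanged.

## 5 Welfare and Regulation

### 5.1 The Limits of Design

The first result applies to every protocol and every level of misreporting costs.

**Proposition 2.** *Consider any equilibrium of any protocol.*

*i) If $k<\bar k/4$, then both candidates propose $\varphi_m$ with probability one, and $L=1$.*

*ii) If $k\ge\bar k/4$, then $L\ge\frac58\eta^3$.*

The threshold in part (i) cannot be raised, because Vaccari's incumbent moves away from $\varphi_m$ as soon as $k>\bar k/4$.

Both parts rest on one observation. Either candidate may ignore her message and choose a fixed bias $z$. Since the two equilibrium margins sum to zero, these deviations are both unprofitable only if the first mover's bias satisfies
$$\mathbb E\,M(z,x)\le V(z)\qquad\text{for all }z\in[0,1].\tag{2}$$
For small $\eta$, take $z=3\eta/2$. Against an unbiased rival, this policy earns $2\eta-\frac94\eta^2$. When it is exposed, it concedes only $2\eta-4\eta^2$. To close this gap of order $\eta^2$, the first mover must sometimes be biased enough to contest the outlet's support. The cheapest way is a bias of order $\eta$ with probability of order $\eta$, which costs the voter order $\eta^3$.

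The next result shows that this order is attained.

**Proposition 3.** *If $k\ge625\,\bar k$, that is, $\eta\le1/100$, then there is a protocol with a unique equilibrium outcome in which each candidate wins with probability $1/2$ and $L\le28\eta^3$.*

The protocol picks the first mover by a secret fair coin. It draws a pair of recommended biases with probabilities proportional to the following weights.

| (first, second) | $(0,0)$ | $(0,\frac23\eta)$ | $(\frac23\eta,\frac43\eta)$ | $(\frac43\eta,2\eta)$ | $(2\eta,0)$ |
|---|---|---|---|---|---|
| weight | $1$ | $5\eta$ | $5.2\eta$ | $5.4\eta$ | $\eta$ |

Each candidate is told only her own recommendation. If the first mover disobeys, the second mover is shown her policy.

The four rare pairs form a cycle. A candidate who is told to choose some bias cannot tell on which of the adjacent links she stands. What she would gain by deviating as second mover is outweighed by what she would lose as first mover. At $k=625\bar k$, Vaccari's equilibrium has a loss of about $0.038$, and this protocol reduces it by a factor of more than one thousand.

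### 5.2 A Known Order of Moves

It may be impractical to hide from a candidate whether her rival has already committed. The next result gives the exact asymptotic cost of this restriction.

**Proposition 4.** *There are absolute constants $C,\eta_0>0$ such that the following hold whenever $\eta\le\eta_0$.*

*i) In every equilibrium of every protocol with a known order,*
$$L\ge\left(4\ln\tfrac32-C\eta^{1/4}\right)\eta^{3/2}.$$

*ii) There is a protocol in which the incumbent moves first, the equilibrium outcome is unique, and*
$$L\le\left(4\ln\tfrac32+C\eta^{1/4}\right)\eta^{3/2}.$$

In the original units, the least welfare loss with a known order is therefore asymptotic to
$$\tfrac12\ln\tfrac32\cdot\gamma(\varphi_v-\varphi_m)^2\,(\bar k/k)^{3/4}.$$

A candidate who knows that she is first can always fall back on $x^*$. After every message, she must therefore expect to concede about $4\eta^{3/2}$ less than the full value $2\eta$ of the outlet's support. The regulator can compensate her in two ways. One is to make her rival choose an unnecessarily large bias, which is costly to the voter. The other is to let her occasionally keep the outlet's support, which is nearly free.

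The second method works only when she is more biased than her rival expects, and its use is limited by his option to outbid her. This limit means that the distribution function of her squared bias can grow at most exponentially, from an initial mass that must be compensated by the first method. In the asymptotically optimal protocol that mass is $2/3$, which accounts for the logarithm.

The protocol in part (ii) uses private recommendations. A rule without them comes close.

**Proposition 5.** *Suppose that the incumbent moves first with no information, and that the challenger is shown her bias if and only if it exceeds $\bar x=2\eta^{3/4}+4\eta$. There are absolute constants $C,\eta_0>0$ such that, for $\eta\le\eta_0$, an equilibrium exists and every equilibrium has*
$$L\le\left(2+C\eta^{1/4}\right)\eta^{3/2}.$$
*Moreover, the incumbent is strictly more likely to win than in the sequential game.*

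Since $4\ln\frac32\approx1.62$, this threshold rule is asymptotically within 24 percent of the best protocol with a known order.

### 5.3 Endogenous Protocols

Vaccari shows that an incumbent who chooses the misreporting costs chooses them badly for the voter. A similar problem arises when she must move first but chooses the rest of the protocol.

**Corollary 1.** *Among protocols in which the incumbent moves first, her highest equilibrium probability of winning is $1/2$. In every equilibrium that attains it, her bias has the distribution in Proposition 1, and $L\ge\frac5{12}(2\eta-\eta^2)$.*

For large $k$, the incumbent and the voter both prefer the threshold rule to full disclosure. But an incumbent who picks her favorite disclosure rule brings back a loss of order at least $k^{-1/2}$.

## 6 Discussion and Extensions

**Richer Campaigns.** Proposition 2 remains valid if candidates can talk or wait for finitely many rounds, so that the order of commitments is endogenous. It is enough that each makes exactly one commitment, freely chosen from $[0,1]$, and that other moves do not enter payoffs. Let the deviator follow her equilibrium strategy, except that she chooses $z$ when she commits. Play before the first commitment is then unchanged, and the proof applies as written.

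**Conditional Pledges.** The lower bounds do require unconditional commitments. Suppose that both candidates are invited to pledge $\varphi_v$, and that the pledge binds only if both sign. Suppose also that a candidate who alone refuses must commit first and in public. Refusal yields a margin of at most zero, since her rival can copy her. Signing is then an equilibrium with no loss.

**Equilibrium Selection.** The bounds concern the sender-preferred equilibrium of the communication subgame. This is the equilibrium behind Vaccari's welfare analysis, and he shows that it is the only perfect sequential one (his Lemma B.1). Under the selection most favorable to the voter, she already obtains her complete-information welfare (his Corollary B.1).

**What Remains Open.** I determine the order of the least loss over all protocols, but not its leading constant. Propositions 4 and 5 are asymptotic, with relative errors of order $k^{-1/8}$, and they do not identify the best protocol at moderate costs. The constructions also require a regulator who knows $\eta$ and can keep a commitment secret until the rival has committed.

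## 7 Conclusion

In Vaccari's model, the return to penalizing misreporting depends on how candidates commit to their policies. The voter's loss falls like $k^{-1/2}$ under the two standard timings, like $k^{-3/4}$ under the best protocol with a known order, and like $k^{-3/2}$ under the best protocol overall. Campaign design can therefore replace a large part of a severe penalty. With irrevocable commitments it cannot remove the loss, and it achieves nothing when $k<\bar k/4$.

## A Appendix

I use a standard property of two-player zero-sum games, called *interchangeability*. All equilibria yield the same payoffs, and each equilibrium strategy of one player is a best reply to each equilibrium strategy of the other.

For a distribution $\mu$ on $[0,1]$, let $U_\mu(y)=\int M(y,x)\,d\mu(x)$. This function is continuous, and $\int U_\mu\,d\mu=0$ by antisymmetry. If $\mu$ has finite support and neither $y-\eta$ nor $y+\eta$ is an atom, then
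$$U_\mu'(y)=2\left[\mu\big((y-\eta,y+\eta)\big)-y\right].\tag{3}$$
I also write $d(y,x)=2\eta-2\langle y-x\rangle\in[0,4\eta]$, so that
$$M(y,x)=2\eta+x^2-y^2-d(y,x).\tag{4}$$

### A.1 Equilibrium

**Proof of Lemma 1.** Let the incumbent have bias $x$ and the challenger bias $y$. Then $\tau_v=B(x^2-y^2)$, $\tau_m-\tau_v=2B(y-x)$, and $\frac12\sqrt{\xi/k}=2B\eta$. By the result quoted in Section 4.1, the challenger wins exactly when $\theta<BM(y,x)$, up to a null set. The pooling interval lies in $[-3B,3B]\subseteq[-\phi,\phi]$. This gives the challenger's probability of winning, and antisymmetry gives the incumbent's.

With $M=M(y,x)$, the voter's expected utility divided by $B$ is
$$-y^2\left(\frac12+\frac M{2\Phi}\right)-x^2\left(\frac12-\frac M{2\Phi}\right)+\frac{\Phi^2-M^2}{4\Phi}.$$
Subtracting this from $\Phi/4$ gives $\ell$, which is symmetric in its arguments. The bounds in (1) follow from $\Phi\ge3$ and $(x^2-y^2)^2\le\max\{x^2,y^2\}(x^2+y^2)$. ∎

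**Proof of Lemma 2.** By (3), $M(\cdot,x)$ decreases below $x-\eta$, increases between $x-\eta$ and $\min\{x+\eta,1\}$, and decreases afterwards. Its value at $\min\{x+\eta,1\}$ is the second expression in the statement, which is at least $M(x,x)=0$. If $x\ge\eta$, the only other possible maximizer is $0$, with value $x^2-2\eta$. If $x<\eta$, then $x^2-2\eta<0$ and this term does not affect the maximum.

The first expression increases in $x$ and the second decreases. For $\eta\le1/4$ we have $x^*+\eta\le1$, and both equal $V^*$ at $x^*$. ∎

**Proof of Proposition 1.** The points $a_j$ are spaced $2\eta$ apart and sum to one. The choice of $n$ gives $0<a_1\le2\eta$. Hence $\mu(\{a_j\})=a_j$ defines a distribution on $[0,1]$. By (3),
$$U_\mu(y)=U_\mu(a_j)-(y-a_j)^2\qquad\text{when }|y-a_j|\le\eta.$$
Consecutive intervals share an endpoint, so the values $U_\mu(a_j)$ are all equal. They are zero because $\int U_\mu\,d\mu=0$. Above $a_n+\eta$, the function $U_\mu$ decreases. For $0\le y\le a_1-\eta$, (3) gives $U_\mu(y)=a_1(a_1-2\eta)-y^2$.

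Thus $U_\mu\le0$, and $(\mu,\mu)$ is an equilibrium. The zeros of $U_\mu$ are the points $a_j$, together with $0$ when $a_1=2\eta$.

Let $\nu$ be any equilibrium strategy. By interchangeability, $\nu$ is supported on these zeros, and each $a_j$ maximizes $U_\nu$. Since $a_j>0$, the left derivative $2[\nu(\{a_j\})-a_j]$ of $U_\nu$ at $a_j$ is nonnegative. As $\sum_ja_j=1$, it follows that $\nu=\mu$.

The numbers $2j-n-1$ are symmetric about zero, and their squares sum to $n(n^2-1)/3$. Hence $\sum_ja_j^3=n^{-2}+(n^2-1)\eta^2$. As $\eta\to0$, we have $n^2\eta\to1$ and $a_n\to0$, so (1) gives $L\sim2\eta$. ∎

### A.2 The Limits of Design

**Proof of Proposition 2.** Let $u_j$ be candidate $j$'s equilibrium margin, so that $u_i+u_c=0$. Suppose that $j$ deviates to a constant bias $z$. When she is second, she faces the equilibrium bias $x$. When she is first, her margin is at least $-V(z)$. Therefore
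$$u_j\ge\mathbb E\left[M(z,x)\mathbf 1\{j\text{ is second}\}\right]-V(z)\Pr(j\text{ is first}).$$
Adding over the two candidates proves (2).

*Part (i).* Here $\eta>1/2$, so
$$M(1,x)=\min\{(1-x)^2,\;x^2+2\eta-1\}>0\qquad\text{for all }x<1.$$
Hence $V(1)=0$, and (2) with $z=1$ gives $x=1$ almost surely. A deviation to $z=1$ then leaves play unchanged when the deviator is first, and it yields margin zero when she is second. Adding the two deviation inequalities now gives $0\ge\mathbb E\,M(1,y)$. Thus $y=1$ almost surely, and $L=\ell(1,1)=1$.

*Part (ii).* Here $\eta\le1/2$. Take $z=3\eta/2$. Then $z^2<2\eta$ and $z+\eta-1\le\eta/2$, so Lemma 2 gives $V(z)\le2\eta-\frac{15}4\eta^2$. We also have $\langle z-x\rangle\ge\eta-(x-\eta/2)^+$ and $(x-\eta/2)^+\le x^2/(2\eta)$. Hence
$$M(z,x)\ge2\eta-\tfrac94\eta^2-x^2/\eta.$$
Inequality (2) yields $\mathbb E x^2\ge\frac32\eta^3$. By (1), $L\ge\frac5{12}\mathbb Ex^2\ge\frac58\eta^3$. ∎

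Two of the constructions have the following form. Let $P$ be a finitely supported distribution on $[0,1]^2$. A *direct protocol* for $P$ draws $(x,y)\sim P$ independently of the order, and recommends $x$ to the first mover. If she obeys, it recommends $y$ to the second mover. Otherwise it sends the second mover an alarm that reveals her bias. A recommendation consists of the number alone. The *obedient* strategy follows every recommendation and best replies after an alarm.

**Lemma A.1.** *Suppose that, against an obedient rival, every recommendation that a candidate receives with positive probability is her unique best choice. Then obedience is an equilibrium, and every equilibrium has outcome $P$.*

*Proof.* A candidate's strategy does not affect the message that she receives, so obedience is a best reply to obedience. By interchangeability, every equilibrium strategy is a best reply to obedience as well. It therefore follows each of these recommendations with probability one. Two such strategies produce $P$. ∎

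**Proof of Proposition 3.** Use the direct protocol for the distribution in Section 5.1, with the order drawn by a fair coin. A first mover who deviates to $z$ obtains $-V(z)$, and Lemma 2 gives
$$V(z)\ge2\eta-2\eta z-\eta^2.\tag{5}$$

Consider first a recommendation $u>0$. It occurs in second position in one pair $(x,u)$, of weight $\alpha\eta$, and in first position in one pair $(u,y)$, of weight $\beta\eta$. The gain from deviating to $z\ne u$ is a positive multiple of
$$\alpha\left[M(z,x)-M(u,x)\right]+\beta\left[M(y,u)-V(z)\right].$$
By (4), (5), and $2\beta\eta z-\alpha z^2\le\beta^2\eta^2/\alpha$, this is at most
$$\alpha\,d(u,x)-\beta\,d(y,u)+\alpha u^2+\beta(u^2-y^2+\eta^2)+\beta^2\eta^2/\alpha.\tag{6}$$
The three cases are as follows.

| $u$ | $\alpha$ | $\beta$ | $d(u,x)$ | $d(y,u)$ | upper bound on (6) |
|---|---|---|---|---|---|
| $\frac23\eta$ | $5$ | $5.2$ | $\frac23\eta$ | $\frac23\eta$ | $-\frac2{15}\eta+6\eta^2$ |
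| $\frac43\eta$ | $5.2$ | $5.4$ | $\frac23\eta$ | $\frac23\eta$ | $-\frac2{15}\eta+9\eta^2$ |
| $2\eta$ | $5.4$ | $1$ | $\frac23\eta$ | $4\eta$ | $-\frac25\eta+27\eta^2$ |

All three bounds are negative for $\eta\le1/100$.

Consider next the recommendation $0$ and a deviation to $z=(1+t)\eta>0$. The gain is a positive multiple of
$$\left[M(z,0)-V(z)\right]+5\eta\left[M(\tfrac23\eta,0)-V(z)\right]+\eta\left[M(z,2\eta)-M(0,2\eta)\right].$$
By (5), the first bracket is at most $(2-t^2)\eta^2$, and the second is at most $-\frac23\eta+(3+2t)\eta^2$. The third equals $2\langle(t-1)\eta\rangle+2\eta-z^2$, which is at most $2\eta t^+$. For $\eta\le1/100$, the whole expression divided by $\eta^2$ is thus at most
$$-\tfrac43+0.15+2.1\,t^+-t^2\le-\tfrac43+0.15+1.05^2<0.$$

Lemma A.1 now applies, and each candidate wins with probability $1/2$ by symmetry. The weights sum to more than one, so (1) gives
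$$L\le\left(5\cdot\tfrac{10}{27}+5.2\cdot\tfrac{34}{27}+5.4\cdot\tfrac{82}{27}+\tfrac73\right)\eta^3<28\eta^3.\qquad∎$$

### A.3 A Known Order of Moves

In this section, $\eta$ is smaller than a suitable absolute constant, and the constants in $O(\cdot)$ are absolute. Let
$$\varepsilon=\eta^{1/4},\qquad\delta=4\eta^{3/2}=4\eta\varepsilon^2,\qquad\kappa=\ln\tfrac32,$$
and define $X=x^2/\delta$, $Y=y^2/\delta$, and $D=d(y,x)/\delta$. By (4) and Lemma 2,
$$M(y,x)=2\eta-\delta(Y-X+D),\qquad V^*=2\eta-\delta(1-\varepsilon^2/4).\tag{7}$$

#### A.3.1 The Lower Bound

**Proof of Proposition 4(i).** Fix an equilibrium. Because the order is known, a candidate can deviate in one position without changing her behavior in the other. If the identity of the first mover is random, each incentive constraint below is the sum of the two candidates' constraints.

**Step 1.** *For every $t\in[0,1/\varepsilon]$,*
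$$\Pr(X\le t)\le\varepsilon^2/4+\mathbb E|Y-X|+\mathbb E\left[D\mathbf 1\{X\le t\}\right],\tag{8}$$
$$\mathbb E\left[D\mathbf 1\{X\le t\}\right]\le\mathbb E\left[\big((\sqrt t+\varepsilon/2)^2-Y\big)^+\right].\tag{9}$$

For any Borel set $A$, the first mover can switch to $x^*$ whenever her intended bias lies in $A$. She then concedes at most $V^*$. Hence
$$\mathbb E\left[M(y,x)\mathbf 1\{x\in A\}\right]\le V^*\Pr(x\in A).\tag{10}$$
Taking $A=[0,\sqrt{\delta t}]$ and using (7) gives (8).

The second mover can replace $y$ by $\max\{y,z\}$, where $z=\sqrt{\delta t}+\eta\le1$. This reduces $d$ to zero when $X\le t$, and it never increases $d$. It costs $(z^2-y^2)^+$ in popular appeal. Since $z^2/\delta=(\sqrt t+\varepsilon/2)^2$, we obtain (9).

**Step 2.** $\mathbb E(X+Y)\ge2\kappa-7\varepsilon$.

As $2\kappa<1$, we may assume that $\mathbb EX\le1$. On the event $\{Y<X\}$, we have $D\ge2\eta/\delta=1/(2\varepsilon^2)$. At $t=1/\varepsilon$, the right side of (9) is at most $2/\varepsilon$. Hence $\Pr(Y<X\le1/\varepsilon)\le4\varepsilon$. Markov's inequality gives $\Pr(X>1/\varepsilon)\le\varepsilon$, and so
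$$\Pr(Y<X)\le5\varepsilon.$$

Let $Z=\min\{X,Y\}$, let $F$ be its distribution function, and let $p=\mathbb E|Y-X|$. For $t\in[0,1]$, we have $F(t)\le\Pr(X\le t)+5\varepsilon$. For such $t$, the right side of (9) is at most $\varepsilon+\varepsilon^2/4+\mathbb E(t-Z)^+$, and $\mathbb E(t-Z)^+=\int_0^tF$. Combining these facts with (8) gives
$$F(t)\le p+7\varepsilon+\int_0^tF(u)\,du.$$
By Gronwall's inequality, $F(t)\le(p+7\varepsilon)e^t$ on $[0,1]$. Since $e^\kappa-1=1/2$,
$$\mathbb E(X+Y)=p+2\,\mathbb EZ\ge p+2\int_0^\kappa(1-F(t))\,dt\ge p+2\kappa-(p+7\varepsilon)=2\kappa-7\varepsilon.$$

**Step 3.** $L\ge\left(1-\frac43\eta\right)\left(\kappa-\frac72\varepsilon\right)\delta$.

If $y^2>4\eta$, then $M(0,x)\ge x^2-2\eta>M(y,x)$ for every $x$. Hence $y^2\le4\eta$ almost surely, and so $M(y,x)\ge x^2-6\eta$. As $V^*<2\eta$, inequality (10) with $A=\{x:x^2>8\eta\}$ shows that $x^2\le8\eta$ almost surely. The claim now follows from (1) and Step 2, and it implies part (i). ∎

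#### A.3.2 The Constructions

Let $g_j=2j\eta$ and $X_j=g_j^2/\delta=j^2\varepsilon^2$. For integers $0\le h\le n\le2/\varepsilon$, let $\mu_{h,n}$ put mass $(2j-1)\eta$ on $g_j$ for each $h<j\le n$. It puts the remaining mass, which is at least $1-n^2\eta\ge1-4\varepsilon^2$, on $g_h$.

Let $\hat y=2\varepsilon^{5/2}$, so that $\hat y^2=4\eta\varepsilon=\delta/\varepsilon$. Let $\nu_m$ put mass $m$ on $\hat y-\eta$ and mass $1-m$ on $0$.

**Lemma A.2.** *The unique best reply to $\mu_{h,n}$ is $g_h+\eta$. The unique best reply to $\nu_\varepsilon$ is $\hat y$, and the unique best reply to $\nu_{\varepsilon/2}$ is $\eta$.*

*Proof.* Let $U=U_{\mu_{h,n}}$, and note that $g_n+\eta\le5\varepsilon^3$. By (3), $U'>0$ on $(g_h-\eta,g_h+\eta)$. For $h<j\le n$, we have $U'(y)=2(g_j-\eta-y)<0$ on $(g_j-\eta,g_j+\eta)$. Outside these intervals, $U'(y)=-2y$. The only possible maximizers are therefore $g_h+\eta$ and, if $h\ge1$, the point $0$. In the latter case,
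$$U(g_h+\eta)-U(0)=4\eta\,\mu_{h,n}(\{g_h\})-(g_h+\eta)^2\ge4\varepsilon^4(1-4\varepsilon^2)-25\varepsilon^6>0.$$

Now let $U=U_{\nu_m}$ with $m\in\{\varepsilon,\varepsilon/2\}$. Since $3\eta<\hat y<m$, (3) shows that $U$ increases on $(0,\eta)$ and on $(\hat y-2\eta,\hat y)$, and decreases elsewhere. Moreover,
$$U(\hat y)-U(\eta)=4\eta(m-\varepsilon)+\eta^2.$$
This is positive for $m=\varepsilon$ and negative for $m=\varepsilon/2$. ∎

**Proof of Proposition 4(ii).** Let $n=\lfloor\sqrt\kappa/\varepsilon\rfloor$, so that $X_n\le\kappa$ and $g_n<\hat y-\eta$. Set $w_*=\varepsilon/(1-3\varepsilon)$ and $w_0=W_0=1$. For $1\le j\le n$, set
$$w_j=(1-\varepsilon)(2j-1)\varepsilon^2\,W_{j-1},\qquad W_j=W_{j-1}+w_j.$$
Let $P$ be the mixture of the following components, with probabilities proportional to their weights.

| weight | law of $x$ | value of $y$ |
|---|---|---|
| $w_h$, for $h=0,\dots,n$ | $\mu_{h,n}$ | $g_h+\eta$ |
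| $w_*$ | $\nu_\varepsilon$ | $\hat y$ |
| $w_*$ | $\nu_{\varepsilon/2}$ | $\eta$ |

Use the direct protocol for $P$ in which the incumbent moves first.

**Step 1.** *The equilibrium outcome is unique and equals $P$.*

By Lemma A.2, the challenger's recommendation is his unique best reply in each component. This remains true when components with the same recommendation are pooled.

For the incumbent, put $G=1-(Y-X+D)$, so that $M(y,x)=2\eta-\delta+\delta G$. A deviation concedes at least $V^*>2\eta-\delta$. It therefore suffices to show that $\mathbb E[G\mid x]\le0$ for each recommendation $x$. We have $G\le1$ when $y\ge x$, and $G\le1+X-\varepsilon^{-2}$ when $y\le x-\eta$. There are three cases.

- Let $x=g_j$ with $j\ge1$. Component $j$ contributes weight at most $w_j$, with $G\le1$. The components $h<j$ contribute total weight $(2j-1)\varepsilon^4W_{j-1}$, with $G\le2-\varepsilon^{-2}$. The weighted sum of $G$ is at most $(2j-1)\varepsilon^2W_{j-1}(2\varepsilon^2-\varepsilon)<0$.
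- Let $x=0$. The components with $y=\eta$ contribute weight at most $1+w_*$, with $G\le1$. The component with $y=\hat y$ contributes weight $w_*(1-\varepsilon)$, with $G=1-1/\varepsilon$. The weighted sum is at most $1-w_*(1-3\varepsilon+\varepsilon^2)/\varepsilon<0$.
- Let $x=\hat y-\eta$. With conditional probability $2/3$, we have $y=\hat y$ and $G\le1$. Otherwise $y=\eta$ and $G\le1+\varepsilon^{-1}-\varepsilon^{-2}<-2$.

Lemma A.1 now applies.

**Step 2.** *Under $P$, $\mathbb E(X+Y)=2\kappa+O(\varepsilon)$.*

We have $W_j/W_{j-1}=1+(1-\varepsilon)(X_j-X_{j-1})$. The increments $X_j-X_{j-1}$ are at most $2\varepsilon$, and they sum to $X_n=\kappa+O(\varepsilon)$. Taking logarithms gives $W_j=e^{X_j}+O(\varepsilon)$, uniformly in $j$. The total weight is therefore $W_n+2w_*=\frac32+O(\varepsilon)$. A Riemann sum gives
$$\sum_{h=0}^nw_hX_h=\int_0^\kappa te^t\,dt+O(\varepsilon)=\tfrac32\kappa-\tfrac12+O(\varepsilon).$$

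The mean of $X+Y$ is $2X_h+O(\varepsilon)$ in component $h$. In the last two components it is $1/\varepsilon+O(1)$ and $O(1)$, respectively. Hence
$$\mathbb E(X+Y)=\frac{(3\kappa-1)+1+O(\varepsilon)}{\frac32+O(\varepsilon)}=2\kappa+O(\varepsilon).$$
By (1), $L\le\frac\delta2\mathbb E(X+Y)+\eta^2/3=(\kappa+O(\varepsilon))\delta$. ∎

**Proof of Proposition 5.** Consider the auxiliary simultaneous game in which the incumbent is restricted to $[0,\bar x]$. Its action sets are compact and its payoffs are continuous, so it has a mixed equilibrium (Glicksberg, 1952). Let $V_0$ be the challenger's margin in that equilibrium.

Take $n=\lceil1/\varepsilon\rceil+1$. Then $g_n\le\bar x$ and $(1+\varepsilon)^2\le X_n\le4$. The strategy $\mu_{0,n}$ is feasible for the incumbent, and by Lemma A.2 the best reply to it is $\eta$. At this pair of strategies,
$$\mathbb ED=n^2\eta/\varepsilon^2=X_n,\qquad\mathbb EX\le n^2\eta X_n\le16\varepsilon^2.$$
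Hence $\mathbb E(Y-X+D)>1$, and (7) gives $V_0<2\eta-\delta<V^*$.

Extend the auxiliary equilibrium by letting the challenger best reply to any disclosed bias. A disclosed bias concedes at least $V^*>V_0$, so this is an equilibrium under the threshold rule. By interchangeability, every equilibrium gives the challenger the margin $V_0$ and has $x\le\bar x$ almost surely. In particular, the incumbent does strictly better than in the sequential game, where she concedes $V^*$.

Against $x\le\bar x$, any bias above $\bar x+\eta$ is strictly worse than $\bar x+\eta$. Thus, almost surely,
$$y^2\le(\bar x+\eta)^2=(1+\tfrac52\varepsilon)^2\delta.$$
The challenger could choose $\bar x+\eta$, so
$$2\eta+\mathbb Ex^2-(\bar x+\eta)^2\le V_0<2\eta-\delta.$$
It follows that $\mathbb Ex^2=O(\varepsilon\delta)$. By (1), $L\le(\frac12+O(\varepsilon))\delta$. ∎

### A.4 Endogenous Protocols

**Proof of Corollary 1.** Let $\mu$ be the equilibrium law of the incumbent's bias. The challenger may ignore his message, so his margin is at least $\max_zU_\mu(z)\ge\int U_\mu\,d\mu=0$. The simultaneous game holds him to zero. If his margin is zero, then $U_\mu\le0$, so $(\mu,\mu)$ is an equilibrium of the simultaneous game. Proposition 1 identifies $\mu$ and gives
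$$\mathbb Ex^2=n^{-2}+(n^2-1)\eta^2\ge2\eta-\eta^2.$$
The bound on $L$ follows from (1). ∎
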